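# Approximate Cross Validation for High-Dimensional Pairwise Learning: One Newton Step Fails, Third Derivatives Suffice

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Cross-validation (CV) for pairwise learning must hold out both points of each test pair, which takes about $n^2/2$ trainings on $n$ points. For pointwise losses, one Newton step can replace retraining even when there are as many parameters as observations. We show that this is false for pairwise losses. We study bilinear similarity learning in dimension $d=O(n)$, where the parameters can be as numerous as the pairs. Up to $\tilde O(n^{-1/2})$, the error of the Newton step equals an explicit third-derivative term. This term vanishes when $d=o(n)$. For every positive limit of $d/n$ it can persist, and it can make approximate CV prefer pure noise to an informative feature. Subtracting it gives a formula that uses one training and $O(n)$ linear solves, and recovers every leave-pair-out prediction to within $\tilde O(n^{-1/2})$. Two Newton steps reach $\tilde O(n^{-1})$. These guarantees hold for every fixed positive ridge penalty and need no model for the labels.

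**CCS CONCEPTS:** Computing methodologies → Cross-validation.

**KEYWORDS:** cross-validation, pairwise learning, high dimensions, model selection

## 1 INTRODUCTION

A similarity function is trained on pairs of known points and then applied to pairs of new points. Leave-pair-out CV imitates this by deleting two points, with all the pairs that contain them, and retraining. The cost is quadratically many trainings.

Much work avoids retraining for pointwise losses. Influence functions and their higher-order versions are studied in [8, 9, 12], and the Newton step in [2, 14, 16, 19]. The Newton step remains accurate when the dimension is proportional to the sample size [14]. The strongest results of this kind give a CV error of order $n^{-1/2}$ under Gaussian designs, for general strongly convex penalties [1] and, up to logarithms, for blockwise nonsmooth ones [11]. Zou et al. [21] need a second step for certified data removal. That need comes from the noise added to hide the parameter error, and does not arise in risk estimation.

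Less is known for pairwise losses. Stock et al. [18] give exact shortcuts for a two-step least squares method, and Deng et al. [5] define influence functions for non-decomposable losses. Zhu and Liu [20] propose a first-order approximate CV that deletes points, and prove an $O(n^{-2})$ error bound for leaving out one pair. Their bound treats the strong convexity constant of the averaged objective as fixed. When a $d\times d$ similarity matrix is learned from $n\asymp d$ points of unit length, the natural size of that constant is $n^{-2}$, and the bound says nothing. We know of no accuracy guarantee for approximate CV with a non-quadratic pairwise loss at this scale.

We determine what is needed at this scale for convex bilinear models. Our contributions are as follows.

1. **A Sharp Threshold.** One Newton step is always consistent when $d=o(n)$. For every positive limit of $d/n$, there are problems on which it is inconsistent and selects the wrong model (Theorems 4.2 and 4.4, Corollary 5.2).
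2. **A Corrected Formula.** One extra term, built from third derivatives at the full fit, gives error $\tilde O(n^{-1/2})$ for all pairs at once. Two Newton steps give $\tilde O(n^{-1})$ (Theorem 4.3).
3. **A Fast Algorithm.** With two unlabeled points as probes, all corrected predictions are obtained from $4n+1$ linear solves (Section 3.3).
4. **A Delocalization Theorem.** Deleting a point can move the parameter by order $\sqrt n$, so the usual Taylor remainder bounds diverge. We prove that the movement is spread almost evenly over the remaining pairs (Theorem 4.1).

The proofs build on leave-one-out analysis [6] and on the continuity argument used for local laws of random matrices [3]. The two scales $n^{-1/2}$ and $n^{-1}$ in our inverse Hessians parallel those found by Fan and Ma [7] for a linear Kronecker model.

Section 2 sets up the problem and Section 3 gives the formulas. Section 4 analyzes their error, Section 5 treats model selection, and Section 6 concludes. The supplementary material contains all proofs.

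## 2 A FRAMEWORK FOR PAIRWISE LEARNING

### 2.1 A General Form

The points are $z_i=(x_i,y_i)$, $i\in[n]$, with $x_i\in\mathbb R^d$ and arbitrary labels $y_i$. The parameter $\theta$ is a symmetric $d\times d$ matrix, and $\|\cdot\|$ is the Euclidean or Frobenius norm. Write $x\odot x'=(xx'^\top+x'x^\top)/2$.

For a pair $e=\{k,l\}$, put $\phi_e=x_k\odot x_l$ and $\ell_e(u)=\ell(z_k,z_l;u)$. The score of the pair is $\langle\phi_e,\theta\rangle=x_k^\top\theta x_l$. The model trained on $A\subseteq[n]$ is

$$\theta_A=\arg\min_\theta F_A(\theta),\qquad F_A(\theta)=\sum_{e\subset A}\ell_e(\langle\phi_e,\theta\rangle)+\frac\lambda2\|\theta\|^2. \tag{1}$$

Let $g^A_e,D^A_e,T^A_e$ be the first three derivatives of $\ell_e$ at $\langle\phi_e,\theta_A\rangle$, and define

$$H_A=\nabla^2F_A(\theta_A)=\lambda I+\sum_{e\subset A}D_e^A\,\phi_e\otimes\phi_e,\qquad b_i^A=\sum_{m\in A\setminus i}g^A_{im}x_m. \tag{2}$$

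For $A=[n]$ we write $\hat\theta,\hat g,\hat D,\hat T,\hat H$ and $b_i$. We also put $\hat H_{-S}=\nabla^2F_{[n]\setminus S}(\hat\theta)$. All of these are available after one training.

Fix an evaluation loss $\ell_{\rm ev}$. The leave-pair-out predictions, and the CV score of any array $Q$ of predictions, are

$$P_{ij}=x_i^\top\theta_{[n]\setminus\{i,j\}}x_j,\qquad \mathrm{CV}(Q)=\binom n2^{-1}\sum_{i<j}\ell_{\rm ev}(z_i,z_j;Q_{ij}). \tag{3}$$

The risk on two new points is $R(\theta)=\mathbb E\,\ell_{\rm ev}(z,z';x^\top\theta x')$.

### 2.2 Assumptions

Fix any constant $K\ge1$, and let $\Sigma=\mathbb E\,xx^\top$.

- **(A1)** The points are i.i.d., $d\le Kn$, and $\Pr(\sqrt n\,|v^\top x|>t)\le2\exp(-t^2/K^2)$ for all unit vectors $v$ and all $t>0$.
- **(A2)** The loss is symmetric in its two points and convex in $u$. Its first four derivatives in $u$ are bounded by $K$. The penalty satisfies $\lambda\ge1/K$.

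Some results also use concentration of quadratic forms.

- **(A3)** $\Pr(n\,|x^\top Qx-\operatorname{tr}Q\Sigma|>t\|Q\|)\le2\exp(-t/K)$ for all matrices $Q$ and all $t>0$.

**Remark 1.** The conditions on $x$ hold for $x=\Sigma^{1/2}w$ when $\|\Sigma\|_{\rm op}=O(1/n)$ and $w$ has independent standardized sub-Gaussian entries. In that case (A3) is the Hanson–Wright inequality [17]. The scaling makes the two parts of the Hessian in (2) comparable. The labels may depend on the features in any way.

Throughout, $C$ denotes constants that depend only on $K$, and not on $\lambda$. We write $Y\prec Z$, or $Y=O_\prec(Z)$, if $|Y|\le C(\log n)^CZ$ with probability at least $1-C\exp(-(\log n)^2/C)$. Polynomially many such bounds hold simultaneously.

### 2.3 Examples

*Contrastive learning.* Let $\chi=1$ if two points share a class, and $\chi=-1$ otherwise. The logistic loss $\log(1+\exp(-\chi u))$ and the smoothed hinge loss $\log(1+\exp(1-\chi u))$ satisfy (A2). Bilinear scores are a standard model of image similarity [4].

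*Semi-supervised learning.* Allow $y$ to take the value "missing". Pairs with two labels receive a contrastive loss. Other pairs receive $W(x,x')\log\cosh(u-1)$, where $W$ is a bounded, symmetric, nonnegative affinity.

## 3 FAST APPROXIMATE CROSS-VALIDATION

### 3.1 Taylor Expansion Approximation

One Newton step from $\hat\theta$ on $F_{[n]\setminus\{i,j\}}$ gives

$$\theta^{(1)}=\hat\theta+\hat H_{-ij}^{-1}\big(x_i\odot b_i+x_j\odot b_j-\hat g_{ij}\phi_{ij}\big),\qquad N_{ij}=x_i^\top\theta^{(1)}x_j. \tag{4}$$

Let $\theta^{(2)}$ be the result of a second Newton step, with the Hessian evaluated at $\theta^{(1)}$. Put $N^{(2)}_{ij}=x_i^\top\theta^{(2)}x_j$.

### 3.2 General Calculation Form

Let $\Delta_i=\hat H_{-i}^{-1}(x_i\odot b_i)$ be the Newton step for deleting $i$ alone. Our corrected prediction is $\hat P_{ij}=N_{ij}-\hat\Gamma_{ij}$, where

$$\hat\Gamma_{ij}=\sum_{e\cap\{i,j\}=\emptyset}\hat T_e\,\langle\phi_e,\hat H_{-ij}^{-1}\phi_{ij}\rangle\,\langle\phi_e,\Delta_i\rangle\,\langle\phi_e,\Delta_j\rangle. \tag{5}$$

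**Remark 2.** The sum has order $n^2$ terms, and its three inner products have sizes $n^{-1}$, $n^{-1/2}$ and $n^{-1/2}$. Each of $x_i,x_j$ enters twice, so the signs need not cancel. The pointwise analogue has only $n$ terms of size $n^{-3/2}$. A third-derivative term of this kind appears in [20, Theorem 4.1], where it serves to bound a remainder. Here it is of leading order.

### 3.3 Specific Calculation Formula

Formulas (4) and (5) use a different inverse Hessian for each pair. To avoid this, take two further independent copies $\xi,\xi'$ of $x$. They can be unlabeled points or points set aside from the sample. They act as probes, in the spirit of randomized trace estimation [10, 13]. Define

$$\begin{gathered}
a_i=\big(\hat H_{-i}^{-1}(\xi\odot x_i)\big)\xi,\qquad \beta_{ij}=\sum_{m\ne i,j}\hat D_{im}(x_i^\top\Delta_jx_m)\,x_m,\\
\tilde\Gamma_{ij}=\sum_{e\cap\{i,j\}=\emptyset}\hat T_e\,\langle\phi_e,\hat H^{-1}(\xi\odot\xi')\rangle\,\langle\phi_e,\hat H_{-i}^{-1}(\xi\odot b_i)\rangle\,\langle\phi_e,\hat H_{-j}^{-1}(\xi'\odot b_j)\rangle .
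\end{gathered} \tag{6}$$

For $i<j$, the fast prediction is

$$\tilde P_{ij}=x_i^\top(\hat\theta+\Delta_i+\Delta_j)x_j+a_j^\top(\beta_{ij}-\hat g_{ij}x_j)+a_i^\top\beta_{ji}-\tilde\Gamma_{ij}. \tag{7}$$

### 3.4 Complexity Analysis

A gradient or a Hessian–vector product takes a few matrix products, hence $O(n^3)$ operations. With high probability all condition numbers are bounded. A training or a linear solve to inverse polynomial accuracy therefore costs $O(n^3\log n)$.

Formula (7) needs $4n+1$ solves. Given their results, each $\beta_{ij}$ and each $\tilde\Gamma_{ij}$ costs $O(n^2)$. The total is $O(n^4\log n)$, against $O(n^5\log n)$ for retraining on every pair. This comparison concerns computing every individual prediction. If only their average loss is wanted, grouping points into folds is another way to save time.

## 4 ERROR ANALYSIS

### 4.1 Unified Error Analysis

The analysis rests on the following description of a deletion.

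**Theorem 4.1.** *Assume (A1) and (A2). For every $i$, the array $\big(\langle\phi_e,\theta_{[n]\setminus i}-\hat\theta\rangle\big)_{e\not\ni i}$ can be written as $p+q$ with $\|p\|_\infty\prec n^{-1/2}$ and $\|q\|_2\prec1$.*

**Remark 3.** Strong convexity only bounds the Euclidean norm of this array by $C\sqrt n$. That would allow $n$ scores to move by a constant each, and a Taylor expansion would then give no control.

**Theorem 4.2.** *Assume (A1)–(A3). For $B=[n]\setminus\{i,j\}$, let $W_e=H_B^{-1}\phi_e$ and*

$$\Psi_{ij}=\sum_{e\subset B}T^B_e\,W_e\Sigma W_e\Sigma W_e .$$

*Then*

$$N_{ij}-P_{ij}=b_i^\top\Psi_{ij}b_j+O_\prec(n^{-1/2}). \tag{8}$$

*With probability at least $1-\exp(-n)$, all pairs satisfy $|b_i^\top\Psi_{ij}b_j|\le Cd/(n\lambda^3)$. In particular, $\max_{i<j}|N_{ij}-P_{ij}|\to0$ in probability if $d=o(n)$.*

### 4.2 Error Bounds of Approximate CV

**Theorem 4.3.** *Under (A1) and (A2),*

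$$\max_{i<j}|\hat P_{ij}-P_{ij}|\prec n^{-1/2},\qquad \max_{i<j}|N^{(2)}_{ij}-P_{ij}|\prec n^{-1}.$$

*If (A3) also holds, then $\max_{i<j}|\tilde P_{ij}-P_{ij}|\prec n^{-1/2}$.*

### 4.3 Inconsistency of One Newton Step

Consider the following *noise model*. Let $d/n\to\delta\in(0,\infty)$ and $x\sim\mathcal N(0,I/n)$, and let $y$ be a uniform sign independent of $x$. Train with $f(yy'u)$ and evaluate with $h(yy'u)$, where

$$f(v)=\log(1+\exp(1-v)),\qquad h(v)=1/(1+\exp v).$$

Since $h(v)+h(-v)=1$, every $\theta$ has risk $1/2$. Put $\kappa=\delta^4f'(0)^2f'''(0)/8$, which is positive.

**Theorem 4.4.** *In the noise model, for each fixed $\lambda\ge1$, $\mathrm{CV}(P)\to1/2$ in probability. However, with probability tending to one,*

$$\binom n2^{-1}\sum_{i<j}\Big|y_iy_j(N_{ij}-P_{ij})-\frac\kappa{\lambda^3}\Big|\le\frac{C_\delta}{\lambda^4},\qquad \Big|\mathrm{CV}(N)-\frac12+\frac\kappa{4\lambda^3}\Big|\le\frac{C_\delta}{\lambda^4}, \tag{9}$$

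*where $C_\delta$ depends only on $\delta$. Hence the Newton step is inconsistent for every sufficiently large fixed $\lambda$.*

**Remark 4.** The Newton prediction leans toward the label that was supposed to be held out. We take $\lambda$ large in order to evaluate (8). The bias is then small, but it does not decrease with $n$.

**Remark 5.** The theorem covers every rule that sees the loss only through $\hat\theta,\hat g,\hat D$ and is exact for all convex quadratic losses $\ell_e$. Indeed, replace each $\ell_e$ by its second-order Taylor polynomial at the fit. This leaves those inputs unchanged and makes $N$ the exact answer.

## 5 APPLICATIONS TO MODEL SELECTION

Let $\ell_{\rm ev}$ be symmetric in its two points, $K$-Lipschitz in $u$, and bounded by $K$ at $u=0$.

**Theorem 5.1.** *Under (A1) and (A2), $\mathbb E\,(\mathrm{CV}(P)-R(\hat\theta))^2\le C/n$.*

*Consider $m\le n$ candidates satisfying (A1)–(A3), each with its own features, training loss and penalty. Select the one with the least $\mathrm{CV}(\tilde P)$. For $\epsilon\in(0,1)$, with probability at least $1-\epsilon-o(1)$, its risk exceeds the best candidate's risk by at most*

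$$C\big(\sqrt{m/\epsilon}+(\log n)^C\big)/\sqrt n .$$

**Corollary 5.2.** *For every $\delta>0$ there are two candidates satisfying (A1)–(A3), namely the noise model and a model with one informative feature, with the following property. With probability tending to one, minimizing $\mathrm{CV}(N)$ selects the noise model, and its excess risk is at least a positive constant.*

## 6 CONCLUSION

When a pairwise model has as many parameters as pairs, the deletions of two points interact through the third derivative of the loss. One Newton step misses this interaction. Accounting for it recovers all leave-pair-out predictions from one training and gives consistent model selection. Our results are theoretical and cover smooth convex losses, bilinear scores and ridge penalties. Nonconvex Siamese networks remain open.

# SUPPLEMENTARY MATERIAL

## A PRELIMINARIES

Write $\Phi\theta=(\langle\phi_e,\theta\rangle)_e$ and $\Phi^*\alpha=\sum_e\alpha_e\phi_e$. Products of arrays are entrywise. *Row $k$* of an array consists of its entries on pairs containing $k$. Every training set below omits at most five points, so there are polynomially many of them. We may assume that $n$ is large.

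Let $X$ have rows $x_1,\dots,x_n,\xi,\xi'$. By (A1), $\mathbb E\exp(n(v^\top x)^2/C)\le2$ for unit $v$. Markov's inequality and a $1/2$-net of size $5^d$ give $\Pr(\|X\|_{\rm op}>t)\le\exp(-nt^2/C)$ for $t\ge C$. Thus $\|X\|_{\rm op}$ has bounded moments, and $\|X\|_{\rm op}\le C$ with probability at least $1-\exp(-n)$.

Deterministic estimates are made on this event. There,

$$\|\Phi\|_{\rm op}\le C,\quad \|\text{row }k\text{ of }\Phi\theta\|_2\le C\|\theta x_k\|,\quad \|b_i^A\|\le C\sqrt n,\quad \|\theta_A\|\le Cn/\lambda. \tag{10}$$

The last bound follows from $\lambda\theta_A=-\Phi^*g^A$. Strong convexity gives $\|\theta-\theta'\|\le\lambda^{-1}\|\nabla F_A(\theta)-\nabla F_A(\theta')\|$. Hence

$$\nabla F_{A\setminus i}(\theta_A)=-x_i\odot b_i^A,\qquad \|\theta_{A\setminus i}-\theta_A\|\le C\sqrt n/\lambda. \tag{11}$$

Consequently, the arrays $D$ of any two fits differ by at most $C\sqrt n$ in $\ell^2$. The same holds for the arrays $T$.

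We count the probes as points. A quantity is *free of* a point if it is a function of the other points. If a matrix $V$ with at most $d$ rows is free of the point with feature vector $\eta$, then

$$\|V\eta\|\prec\|V\|/\sqrt n. \tag{12}$$

To see this, condition on $V$ and apply (A1) to each row. We intersect these events with $\{\|X\|_{\rm op}\le C\}$ and never condition on the latter. Applying (12) twice gives $|\eta^\top V\eta'|\prec\|V\|/n$ when $V$ is free of two distinct points $\eta,\eta'$.

## B PROOF OF THEOREM 4.1

Define the norm

$$\|u\|_\star=\min\{\sqrt n\|p\|_\infty+\|q\|_2:\ u=p+q\}.$$

It is at most $\|u\|_2$ and at least the $\ell^2$ norm of any row. Let $u^{A,i}=\Phi(\theta_{A\setminus i}-\theta_A)$, restricted to the pairs of $A\setminus i$. Put

$$\Lambda_A=1+\max_{i\in A}\|u^{A,i}\|_\star,\qquad \rho_A=1+\max_{i\ne k\in A}\|\text{row }k\text{ of }u^{A,i}\|_2 .$$

Then $\rho_A\le\Lambda_A$. Let $\rho_A^*$ be the largest of $\rho_A$ and the $\rho_{A\setminus k}$, $k\in A$. By (2),

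$$\|b_i^A-b_i^{A\setminus k}\|\le C\rho_A. \tag{13}$$

We must show that $\Lambda_{[n]}\prec1$. We first bound $\Lambda$ in terms of $\rho$, and then bound $\rho$ in terms of $\Lambda$ with a gain.

### B.1 Second Differences

**Lemma B.1.** *For distinct $i,k\in A$,*

$$\|\theta_A-\theta_{A\setminus i}-\theta_{A\setminus k}+\theta_{A\setminus\{i,k\}}\|\le C\Lambda_A .$$

*Consequently $\Lambda_{A\setminus k}\le C\Lambda_A$.*

*Proof.* Let $B=A\setminus\{i,k\}$ and $\theta'=\theta_{A\setminus i}+\theta_{A\setminus k}-\theta_A$. Write $s=u^{A,i}$, $t=u^{A,k}$ and $U=\Phi\theta_A$. To $\nabla F_B(\theta')$ add the zero quantity

$$\nabla F_A(\theta_A)-\nabla F_{A\setminus i}(\theta_{A\setminus i})-\nabla F_{A\setminus k}(\theta_{A\setminus k}).$$

The ridge terms cancel, leaving $\nabla F_B(\theta')=\Phi^*r$. For $e\subset B$,

$$r_e=\ell_e'(U_e+s_e+t_e)-\ell_e'(U_e+s_e)-\ell_e'(U_e+t_e)+\ell_e'(U_e),$$

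so $|r_e|\le C|s_e|\min(1,|t_e|)$. For any splitting $s=p+q$, these entries have $\ell^2$ norm at most $C(\|p\|_\infty\|t\|_2+\|q\|_2)$, and $\|t\|_2\le C\sqrt n$.

For $m\in B$ we have $|r_{km}|\le K|s_{km}|$ and $|r_{im}|\le K|t_{im}|$. Also $|r_{ik}|\le K$. Thus $\|r\|_2\le C\Lambda_A$, and strong convexity gives $\|\theta_B-\theta'\|\le C\Lambda_A$.

The last claim follows because $u^{A\setminus k,i}=u^{A,i}+\Phi(\theta_B-\theta')$ on the pairs of $B$. ∎

### B.2 Entries from Rows

**Lemma B.2.** *For $i\in A$, $e\subset A\setminus i$ and $\eta\in\{x_i,\xi,\xi'\}$,*

$$|\langle\phi_e,H_{A\setminus i}^{-1}(\eta\odot b_i^A)\rangle|\prec\rho_A^*/\sqrt n, \tag{14}$$

$$\|\theta_{A\setminus i}-\theta_A-H_{A\setminus i}^{-1}(x_i\odot b_i^A)\|\prec\rho_A^*. \tag{15}$$

*Consequently $\Lambda_A\prec\rho_A^*$.*

*Proof.* Let $e=\{k,l\}$, $A'=A\setminus i$ and $B=A'\setminus e$. Define

$$R_k=\sum_{m\in B}D^{B\cup k}_{km}\,\phi_{km}\otimes\phi_{km}.$$

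This operator is positive semidefinite, is free of $l$, and satisfies $\|R_kY\|\le C\|Yx_k\|$. Define $R_l$ likewise. Put $G=(H_B+R_k+R_l)^{-1}$ and $V=G\phi_e$.

*Step 1.* We claim that, for symmetric $Q$,

$$|\langle V,Q\rangle|\prec\begin{cases}\|Q\|/\sqrt n&\text{if }Q\text{ is free of }k\text{ or free of }l,\\ \|Q\|/n&\text{if }Q\text{ is free of both.}\end{cases} \tag{16}$$

Note that $\langle V,Q\rangle=x_k^\top(GQ)x_l$. If $Q$ is free of $l$, so is $Y=(H_B+R_k)^{-1}Q$. Then $\|Yx_l\|\prec\|Q\|/\sqrt n$ by (12), and $GQ=Y-GR_lY$. With the symmetric argument for $k$, this proves the first case.

In the second case, let

$$Y_0=H_B^{-1}Q,\qquad Y_k=-(H_B+R_k)^{-1}R_kY_0,\qquad Y_l=-(H_B+R_l)^{-1}R_lY_0 .$$

By (12), $\|Y_k\|\prec\|Q\|/\sqrt n$. As $Y_k$ is free of $l$, also $\|Y_kx_l\|\prec\|Q\|/n$. The same bound holds for $\|Y_lx_k\|$ and $|x_k^\top Y_0x_l|$. Direct multiplication gives

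$$GQ=Y_0+Y_k+Y_l-G(R_lY_k+R_kY_l),$$

which proves the second case.

*Step 2.* Comparing $H_{A'}$ with $G^{-1}$ gives $H_{A'}V=\gamma\phi_e+E$, where $\gamma=1+D_e^{A'}\langle\phi_e,V\rangle\ge1$ and

$$E=\sum_{e'\subset B}(D^{A'}_{e'}-D^B_{e'})\langle V,\phi_{e'}\rangle\phi_{e'}+\sum_{a\in\{k,l\}}\sum_{m\in B}(D^{A'}_{am}-D^{B\cup a}_{am})\langle V,\phi_{am}\rangle\phi_{am}.$$

In the first sum, the weight differences have $\ell^2$ norm at most $C\sqrt n$, and the inner products are $O_\prec(1/n)$ by (16). In the second sum, the corresponding bounds are $C\rho_{A'}$ and $O_\prec(n^{-1/2})$. Hence $\|E\|\prec\rho_A^*/\sqrt n$.

*Step 3.* We have $H_{A'}^{-1}\phi_e=(V-H_{A'}^{-1}E)/\gamma$, and every quantity in this identity is free of $\eta$. Put $b=b_i^A$ and $b^\circ=b_i^{B\cup i}$. By (13), $\|b-b^\circ\|\le C\rho_A^*$. The left side of (14) is at most

$$|\langle V,\eta\odot b^\circ\rangle|+\|V\eta\|\,\|b-b^\circ\|+\|(H_{A'}^{-1}E)\eta\|\,\|b\|.$$

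Since $\eta\odot b^\circ$ is free of $k$ and $l$, the first term is $O_\prec(n^{-1/2})$ by (16). The other two are $O_\prec(\rho_A^*/\sqrt n)$ by (12). This proves (14).

*Step 4.* Let $Y=H_{A'}^{-1}(x_i\odot b)$, and let $s=\Phi Y$ on the pairs of $A'$. Taylor's theorem gives

$$\nabla F_{A'}(\theta_{A'}-Y)=-x_i\odot b+\Phi^*r,\qquad |r|\le Ks^2 .$$

By (14), $\|r\|_2\le K\|s\|_\infty\|s\|_2\prec\rho_A^*$. Now (11) and strong convexity give (15). Together, (14) and (15) split $u^{A,i}$ as required. ∎

### B.3 An Improved Bound on Rows

**Lemma B.3.** $\rho_A\prec1+\Lambda_A^2/\sqrt n$.

*Proof.* Fix distinct $i,k\in A$. Let $B=A\setminus\{i,k\}$, $\Lambda=\Lambda_A$ and $U=\Phi\theta_B$. Define

$$\sigma=\Phi(\theta_{B\cup i}-\theta_B),\quad \tau=\Phi(\theta_{B\cup k}-\theta_B),\quad \Delta=\theta_A-\theta_{B\cup i}-\theta_{B\cup k}+\theta_B,\quad w=\Phi\Delta .$$

By (10)–(12), both $(\sigma_{km})_{m\in B}$ and $(\tau_{im})_{m\in B}$ have $\ell^2$ norm $O_\prec(1)$. Since $u^{A,i}=-\sigma-w$, it suffices to bound $\|\Delta x_k\|$.

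*Step 1.* The second difference of the four optimality conditions is

$$H_B\Delta+\Phi^*r+\sum_{a\in\{i,k\}}\sum_{m\in B}(g^A_{am}-g^{B\cup a}_{am})\phi_{am}+g^A_{ik}\phi_{ik}=0.$$

Here $r$ is supported on the pairs of $B$, and entrywise

$$r=\ell'(U+\sigma+\tau+w)-\ell'(U+\sigma)-\ell'(U+\tau)+\ell'(U)-D^Bw .$$

By the mean value theorem,

$$g^A_{km}-g^{B\cup k}_{km}=\bar D_{km}(\sigma+w)_{km},\qquad g^A_{im}-g^{B\cup i}_{im}=\bar D_{im}(\tau+w)_{im},$$

with all $\bar D_{am}\in[0,K]$. Let $\bar R=\sum_{a,m}\bar D_{am}\phi_{am}\otimes\phi_{am}$, which is positive semidefinite, and let $Z=H_B^{-1}\Phi^*r$. Then

$$(H_B+\bar R)(\Delta+Z)=\bar RZ+O_\prec(1).$$

It follows that

$$\|\Delta x_k\|\prec1+\|Zx_i\|+\|Zx_k\|. \tag{17}$$

*Step 2.* From now on, all arrays live on the pairs of $B$. Put

$$s=-\Phi H_B^{-1}(x_i\odot b_i^{B\cup i}),\qquad t=-\Phi H_B^{-1}(x_k\odot b_k^{B\cup k}),\qquad \nu=|\sigma-s|+|\tau-t|+|w| .$$

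Lemmas B.1 and B.2 give

$$\|s\|_\infty+\|t\|_\infty\prec\Lambda/\sqrt n,\qquad \|\nu\|_2\prec\Lambda .$$

Also $\|s\|_2+\|t\|_2\le C\sqrt n$, so $\|st\|_2\prec\Lambda$.

Let $\psi(s,t)=\ell'(U+s+t)-\ell'(U+s)-\ell'(U+t)+\ell'(U)$. By (A2),

$$\begin{aligned}
|r-\psi(\sigma,\tau)|&\le K|w|(|\sigma|+|\tau|+|w|),\\
|\psi(\sigma,\tau)-\psi(s,t)|&\le K(|\sigma-s||\tau|+|s||\tau-t|),\\
|\psi(s,t)-T^Bst|&\le K|st|(|s|+|t|).
\end{aligned}$$

Therefore $|r-T^Bst|\le C(|s|+|t|)(|st|+\nu)+C\nu^2$. We can thus write

$$r=T^Bst+\alpha+\alpha',\qquad \|\alpha\|_2\prec\Lambda^2/\sqrt n,\qquad \|\alpha'\|_1\prec\Lambda^2 .$$

Let $W_e=H_B^{-1}\phi_e$, so that $Zx_k=\sum_er_eW_ex_k$. By (12), $\max_e\|W_ex_k\|\prec n^{-1/2}$. The contribution of $\alpha$ to $Zx_k$ has norm at most $C\|\alpha\|_2$, and that of $\alpha'$ is $O_\prec(\|\alpha'\|_1/\sqrt n)$. Both are $O_\prec(\Lambda^2/\sqrt n)$.

*Step 3.* It remains to treat $T^Bst$. Coordinate $p$ of its contribution is $\sum_e\zeta^p_es_e$, where $\zeta^p_e=(W_ex_k)_pT^B_et_e$. The array $\zeta^p$ is free of $i$. So by (12),

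$$\Big|\sum_e\zeta_e^ps_e\Big|=\big|x_i^\top(H_B^{-1}\Phi^*\zeta^p)\,b_i^{B\cup i}\big|\le C\sqrt n\,\|(H_B^{-1}\Phi^*\zeta^p)x_i\|\prec\|\zeta^p\|_2 .$$

Moreover,

$$\sum_p\|\zeta^p\|_2^2\le K^2\max_e\|W_ex_k\|^2\,\|t\|_2^2\prec1 .$$

Hence $\|Zx_k\|\prec1+\Lambda^2/\sqrt n$. By symmetry the same holds for $\|Zx_i\|$, and (17) finishes the proof. ∎

### B.4 Continuity in the Penalty

Write $\Lambda(\lambda)$ for $\Lambda_{[n]}$ at penalty $\lambda$. The three lemmas give $\Lambda\prec1+\Lambda^2/\sqrt n$, with constants independent of $\lambda\ge1/K$.

Take a union bound over the grid $\lambda_m=\lambda+m/n$, $0\le m\le\lceil n^{3/2}\rceil$. With the probability required by $\prec$, and with $L=C(\log n)^C$,

$$\Lambda(\lambda_m)\le L\big(1+\Lambda(\lambda_m)^2/\sqrt n\big)\quad\text{for all }m. \tag{18}$$

At the largest grid point, (11) gives $\Lambda\le C$. Since $d\theta_A/d\lambda=-H_A^{-1}\theta_A$ has norm at most $Cn$, the values of $\Lambda$ at adjacent grid points differ by at most $C$. Enlarge $L$ so that it exceeds both constants.

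If $\Lambda(\lambda_{m+1})\le2L$, then $\Lambda(\lambda_m)\le3L$. Inequality (18) improves this to $L(1+9L^2/\sqrt n)\le2L$. Downward induction gives $\Lambda(\lambda)\le2L$. ∎

## C PROOFS OF THEOREMS 4.2 AND 4.3

Fix $i\ne j$ and let $B=[n]\setminus\{i,j\}$. Arrays and sums in this section range over $e\subset B$. Write $W_e=H_B^{-1}\phi_e$, $b=b_i^{B\cup i}$ and $b'=b_j^{B\cup j}$. By (13) and Theorem 4.1,

$$\|b-b_i\|+\|b'-b_j\|\prec1. \tag{19}$$

For $(\eta,\eta')$ equal to $(x_i,x_j)$ or $(\xi,\xi')$, define

$$c_e=\eta^\top W_e\eta',\quad s_e=\eta^\top W_eb,\quad t_e=\eta'^\top W_eb',\qquad \Gamma(\eta,\eta')=\sum_eT^B_ec_es_et_e .$$

We have $\|s\|_2+\|t\|_2\le C\sqrt n$. By (12), (14), Lemma B.1 and Theorem 4.1,

$$\|c\|_\infty\prec n^{-1},\qquad \|s\|_\infty+\|t\|_\infty\prec n^{-1/2},\qquad \|s\|_4+\|t\|_4\prec1. \tag{20}$$

### C.1 Passing to the Full Fit

Let $S\subseteq\{i,j\}$ and $Y=H_B^{-1}Q$. Then $\hat H_{-S}^{-1}Q-Y=-\hat H_{-S}^{-1}(\hat H_{-S}-H_B)Y$. Since $\|\hat D-D^B\|_2\le C\sqrt n$,

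$$\|\hat H_{-S}^{-1}Q-Y\|\le C\sqrt n\max_{e\subset B}|\langle\phi_e,Y\rangle|+C\sum_{k\in\{i,j\}\setminus S}\|Yx_k\| .$$

With (12), this yields

$$\|\hat H_{-S}^{-1}Q-H_B^{-1}Q\|\prec n^{-1/2} \tag{21}$$

for $(Q,S)$ equal to $(\phi_{ij},\{i,j\})$, $(\xi\odot x_j,\{j\})$ or $(\xi\odot\xi',\emptyset)$. With (12), (19) and (20), it also yields

$$\|\hat H_{-i}^{-1}(\eta\odot b_i)-H_B^{-1}(\eta\odot b)\|\prec1, \tag{22}$$

and the same bound for $j,\eta',b'$.

Thus each of $\hat\Gamma_{ij}$ and $\tilde\Gamma_{ij}$ has the form $\sum_e\hat T_e\hat c_e\hat s_e\hat t_e$, where, for the corresponding choice of $(\eta,\eta')$,

$$\|\hat c-c\|_2\prec n^{-1/2},\qquad \|\hat s-s\|_2+\|\hat t-t\|_2\prec1 .$$

Such a sum differs from $\Gamma(\eta,\eta')$ by at most

$$K\|\hat c-c\|_2\|\hat s\|_4\|\hat t\|_4+K\|c\|_\infty\|\hat s\hat t-st\|_1+\|c\|_\infty\|\hat T-T^B\|_2\|st\|_2 .$$

Each term is $O_\prec(n^{-1/2})$. Therefore

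$$\hat\Gamma_{ij}=\Gamma(x_i,x_j)+O_\prec(n^{-1/2}),\qquad \tilde\Gamma_{ij}=\Gamma(\xi,\xi')+O_\prec(n^{-1/2}). \tag{23}$$

### C.2 One and Two Newton Steps

Take $(\eta,\eta')=(x_i,x_j)$ and $u=\Phi(\theta_B-\hat\theta)$. By Lemma B.1 and (15), $\|u-s-t\|_2\prec1$. Hence

$$\|u\|_4\prec1,\qquad \|u\|_3^3\le\|u\|_2\|u\|_4^2\prec\sqrt n,\qquad \|u^2-(s+t)^2\|_1\prec\sqrt n .$$

Expanding $\nabla F_B(\theta_B)=0$ around $\hat\theta$ gives the exact identity

$$\theta^{(1)}-\theta_B=\hat H_{-ij}^{-1}\Phi^*r,\qquad r=g^B-\hat g-\hat Du. \tag{24}$$

Here $|r|\le Ku^2$ and $|r-\tfrac12T^Bu^2|\le K|u|^3$. So $\|r\|_2\prec1$ and $\|r-\tfrac12T^B(s+t)^2\|_1\prec\sqrt n$. By (21) and then (20),

$$N_{ij}-P_{ij}=\sum_ec_er_e+O_\prec(n^{-1/2})=\frac12\sum_eT^B_ec_e(s_e+t_e)^2+O_\prec(n^{-1/2}).$$

The sum $\sum_eT_e^Bc_es_e^2$ equals $x_j^\top\big(H_B^{-1}\Phi^*(T^Bs^2)\big)x_i$. The vector multiplying $x_j$ is free of $j$ and has norm $O_\prec(1)$. This sum is therefore $O_\prec(n^{-1/2})$, and so is the sum with $t_e^2$. Only the cross term remains:

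$$N_{ij}-P_{ij}=\Gamma(x_i,x_j)+O_\prec(n^{-1/2}). \tag{25}$$

Together with (23), this proves the bound on $\hat P$.

For the second step, let $v=\Phi(\theta^{(1)}-\theta_B)$ and $H'=\nabla^2F_B(\theta^{(1)})$. By (24), $\|v\|_2\prec1$. The same expansion gives $\theta^{(2)}-\theta_B=H'^{-1}\Phi^*r'$ with $|r'|\le Kv^2$. The array $c'=\Phi H'^{-1}\phi_{ij}$ satisfies $\|c'-c\|_2\le C\|v\|_2\|c\|_\infty\prec n^{-1}$. Hence

$$|N_{ij}^{(2)}-P_{ij}|\le\|c'\|_\infty\|r'\|_1\prec n^{-1}.$$

### C.3 Averaging over the Two Points

Now assume (A3). Let $J:\mathbb R^{d\times d}\to\mathbb R^d$ be a linear map that is free of $\eta$. Applying (A3) to each coordinate gives

$$\|J(\eta\eta^\top-\Sigma)\|\prec\|J\|_{\rm HS}/n. \tag{26}$$

We use this with $J(Q)=\sum_eW_eQh_e$ for vectors $h_e$. Its Hilbert–Schmidt norm satisfies

$$\|J\|_{\rm HS}^2=\sum_{p=1}^d\Big\|\sum_e(h_e)_pW_e\Big\|^2\le C\sum_e\|h_e\|^2 .$$

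We also need a bound for an arbitrary linear operator $E$ on symmetric matrices. With $\varepsilon_p$ the standard basis vectors,

$$\sum_e\|(E\phi_e)v\|^2=\sum_{p=1}^d\|\Phi E^*(\varepsilon_p\odot v)\|_2^2\le Cd\,\|E\|_{\rm op}^2\|v\|^2. \tag{27}$$

Write $\Gamma(\eta,\eta')=b^\top\sum_eW_e\eta\eta^\top h_e$ with $h_e=T_e^Bt_eW_e\eta'$. These vectors are free of $\eta$, and $\sum_e\|h_e\|^2\prec\|t\|_2^2/n\le C$. Since $\|b\|\le C\sqrt n$, replacing $\eta\eta^\top$ by $\Sigma$ costs $O_\prec(n^{-1/2})$. This step does not require $b$ to be free of $\eta$.

The result equals $b'^\top\sum_eW_e\eta'\eta'^\top h_e'$ with $h'_e=T^B_eW_e\Sigma W_eb$. These vectors are free of $\eta'$. By (27) and $\|\Sigma\|_{\rm op}\le C/n$, we have $\sum_e\|h_e'\|^2\le C$. A second replacement gives, for both choices of $(\eta,\eta')$,

$$\Gamma(\eta,\eta')=b^\top\Psi_{ij}b'+O_\prec(n^{-1/2}). \tag{28}$$

Next, Cauchy–Schwarz and (27) give, for any operators $E_1,E_2,E_3$,

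$$\Big\|\sum_eT^B_e(E_1\phi_e)\Sigma(E_2\phi_e)\Sigma(E_3\phi_e)\Big\|_{\rm op}\le\frac{Cd}{n^2}\prod_{a=1}^3\|E_a\|_{\rm op}. \tag{29}$$

In particular $\|\Psi_{ij}\|_{\rm op}\le Cd/(n^2\lambda^3)$, so $|b_i^\top\Psi_{ij}b_j|\le Cd/(n\lambda^3)$. By (19) we may replace $b,b'$ by $b_i,b_j$ in (28). With (25), this proves Theorem 4.2. ∎

### C.4 The Fast Formula

Equations (23) and (28) show that $\tilde\Gamma_{ij}-\hat\Gamma_{ij}=O_\prec(n^{-1/2})$. It remains to compare the other terms of (7) with $N_{ij}$.

By definition, $x_i\odot b_i=\hat H_{-i}\Delta_i=\hat H_{-ij}\Delta_i+x_j\odot\beta_{ji}$, and likewise with $i$ and $j$ exchanged. Substitute these into (4) and write $\hat W=\hat H_{-ij}^{-1}\phi_{ij}$. This gives exactly

$$N_{ij}=x_i^\top(\hat\theta+\Delta_i+\Delta_j)x_j+(\hat Wx_i)^\top(\beta_{ij}-\hat g_{ij}x_j)+(\hat Wx_j)^\top\beta_{ji}.$$

By (22) and (12), $\|\beta_{ji}\|\le C\|\Delta_ix_j\|\prec1$. Similarly $\|\beta_{ij}\|\prec1$.

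Define a linear map by $J(vv'^\top)=\big(H_B^{-1}(v\odot x_j)\big)v'$. It is free of $x_i$ and $\xi$, and $\|J\|^2_{\rm HS}\le Cd$. By (21) and (26), both $\hat Wx_i$ and $a_j$ equal $J(\Sigma)+O_\prec(n^{-1/2})$. By symmetry, $\|\hat Wx_j-a_i\|\prec n^{-1/2}$ as well.

Hence $|\tilde P_{ij}-\hat P_{ij}|\prec n^{-1/2}$, which completes the proof of Theorem 4.3. ∎

## D PROOF OF THEOREM 5.1

We adapt the classical covariance argument for deleted estimates [15]. For a fixed symmetric $Q$,

$$\mathbb E(x^\top Qx')^2=\operatorname{tr}(Q\Sigma Q\Sigma)\le C\|Q\|^2/n^2 .$$

Without restricting to any event, $\|\theta_A\|\le Cn\|X\|_{\rm op}^2$ and $\|\theta_A-\theta_{A\setminus k}\|\le C\sqrt n\|X\|_{\rm op}^2$. Their second moments are therefore at most $Cn^2$ and $Cn$.

Let $\zeta_{ij}=\ell_{\rm ev}(z_i,z_j;P_{ij})-R(\theta_{[n]\setminus\{i,j\}})$. It has mean zero given the points other than $i,j$, and $\mathbb E\zeta_{ij}^2\le C$.

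For disjoint pairs $\{i,j\}$ and $\{k,l\}$, define $\zeta'_{ij}$ and $\zeta'_{kl}$ in the same way from the fit that omits all four points. Conditioning shows that $\zeta'_{ij}\zeta_{kl}$, $\zeta_{ij}\zeta'_{kl}$ and $\zeta'_{ij}\zeta'_{kl}$ all have mean zero. By Cauchy–Schwarz and the bounds above,

$$\mathbb E\,\zeta_{ij}\zeta_{kl}=\mathbb E\,(\zeta_{ij}-\zeta_{ij}')(\zeta_{kl}-\zeta_{kl}')\le C/n .$$

Only an $O(1/n)$ fraction of the pairs of pairs overlap. The average of the $\zeta_{ij}$ thus has second moment at most $C/n$. Also $\mathbb E\big(R(\theta_{[n]\setminus\{i,j\}})-R(\hat\theta)\big)^2\le C/n$. This proves the first claim.

The excess risk of the selected candidate is at most twice the largest value of $|\mathrm{CV}(\tilde P)-R(\hat\theta)|$ among the candidates. Chebyshev's inequality, Theorem 4.3 and a union bound give the second claim. ∎

## E PROOFS OF THEOREM 4.4 AND COROLLARY 5.2

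*Proof of Theorem 4.4.* Here constants depend only on $\delta$. All estimates hold with probability tending to one, and $o(1)$ terms are uniform over pairs. Theorem 5.1 gives $\mathrm{CV}(P)\to1/2$.

Let $w=\sum_my_mx_m\sim\mathcal N(0,I_d)$ and $\omega_k=x_k^\top w$. Then

$$\|w\|^2=(\delta+o(1))n,\qquad \sum_k\omega_k^2\le Cn,\qquad x_k^\top x_l=\delta\mathbf 1\{k=l\}+o(1).$$

*Step 1: the gradients.* We have $\hat g_{im}=y_iy_mf'(0)+O(|x_i^\top\hat\theta x_m|)$. Hence $b_i=f'(0)y_iw+r_i$ with $\|r_i\|\le C(1+\|\hat\theta x_i\|)$. By (10),

$$\sum_i\|\hat\theta x_i\|^2\le C\|\hat\theta\|^2\le Cn^2/\lambda^2 .$$

So the average of $\|r_i\|$ is at most $C(1+\sqrt n/\lambda)$. Since $\|\Psi_{ij}\|_{\rm op}\le C/(n\lambda^3)$,

$$\binom n2^{-1}\sum_{i<j}\big|b_i^\top\Psi_{ij}b_j-f'(0)^2y_iy_j\,w^\top\Psi_{ij}w\big|\le C\lambda^{-4}+o(1). \tag{30}$$

*Step 2: the matrix $\Psi_{ij}$.* We have $\Sigma=I/n$ and $\|H_B^{-1}-\lambda^{-1}I\|_{\rm op}\le C\lambda^{-2}$. Replace the three factors $W_e$ by $\phi_e/\lambda$ one at a time. By (29),

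$$w^\top\Psi_{ij}w=\frac1{n^2\lambda^3}\sum_{e\subset B}T_e^B\,w^\top\phi_e^3w+O(\lambda^{-4}).$$

Since $\phi_{kl}w=(\omega_lx_k+\omega_kx_l)/2$,

$$w^\top\phi_{kl}^3w=(x_k^\top\phi_{kl}w)(x_l^\top\phi_{kl}w)=\frac{\delta^2}4\omega_k\omega_l+o(1)(\omega_k^2+\omega_l^2).$$

Next, $T^B_{kl}=y_ky_lf'''(0)+O(|x_k^\top\theta_Bx_l|)$. The error here is controlled by

$$\sum_{\{k,l\}\subset B}|x_k^\top\theta_Bx_l|\,|\omega_k\omega_l|\le\|\Phi\theta_B\|_2\sum_k\omega_k^2\le Cn^2/\lambda .$$

Finally, $\sum_{k\in B}y_k\omega_k=\|w\|^2+O(\sqrt n)$, so

$$\sum_{\{k,l\}\subset B}y_ky_l\omega_k\omega_l=(\delta^2/2+o(1))\,n^2 .$$

Altogether,

$$w^\top\Psi_{ij}w=\frac{\delta^4f'''(0)}{8\lambda^3}+O(\lambda^{-4})+o(1).$$

With (8) and (30), this proves the first bound in (9).

*Step 3: the score.* Put $\gamma_{ij}=y_iy_j(N_{ij}-P_{ij})$. By Theorem 4.2, $|\gamma_{ij}|\le C\lambda^{-3}+o(1)$. Since $|h'(v)+1/4|\le|v|$,

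$$\big|h(y_iy_jN_{ij})-h(y_iy_jP_{ij})+\gamma_{ij}/4\big|\le|\gamma_{ij}|\,(|P_{ij}|+|\gamma_{ij}|).$$

Apply Theorem 5.1 with the evaluation loss $|u|$. It shows that the average of $|P_{ij}|$ is at most $\|\hat\theta\|/n+o(1)\le C/\lambda+o(1)$. Averaging the last display over pairs proves the second bound in (9). ∎

*Proof of Corollary 5.2.* For the noise model, fix $\lambda$ so large that $\vartheta^2:=\kappa/(8\lambda^3)$ lies in $(C_\delta\lambda^{-4},1)$. By (9), its Newton score is at most $1/2-\vartheta^2$ with probability tending to one.

The second candidate has $d=1$, penalty $1$ and the same losses. Its feature is $\chi y/\sqrt n$, where $\chi$ is an independent sign with mean $\vartheta$. It satisfies (A1)–(A3).

In the variable $\mu=\theta/n$, its objective divided by $n^2$ converges in probability, uniformly on compact sets, to

$$\tfrac12\,\mathbb Ef(\chi\chi'\mu)+\tfrac12\mu^2 .$$

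The limit has derivative $f'(0)\vartheta^2/2<0$ at zero. By strong convexity, $\hat\theta/n$ converges in probability to some $\mu_*>0$. The risk therefore converges to

$$R_*=\tfrac12+\vartheta^2\big(h(\mu_*)-\tfrac12\big)\in\big(\tfrac12-\tfrac12\vartheta^2,\ \tfrac12\big).$$

Since $d=o(n)$ for this candidate, Theorems 4.2 and 5.1 show that its Newton score also converges to $R_*$. This exceeds $1/2-\vartheta^2$. So the noise model is selected with probability tending to one, and its excess risk converges to $1/2-R_*>0$. ∎
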